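# Deep relaxation without verification: a direct proof that controlled SGD improves on SGD

Claude

*Autonomous unpublished manuscript*

***Abstract:*** Chaudhari, Oberman, Osher, Soatto and Carlier showed that adding the gradient of the solution of a Hamilton–Jacobi–Bellman equation to stochastic gradient descent lowers the expected terminal loss by at least the energy spent on the control. We derive this theorem from Itô's formula, Fatou's lemma and the inequality $e^z\ge 1+z$. The proof uses no dynamic programming, verification theorem, maximum principle or change of measure, and it needs no growth or moment estimates. It also gives the exact size of the improvement.

***Keywords:*** stochastic gradient descent, local entropy, Hamilton–Jacobi–Bellman equation, optimal control, exponential martingale, Wald's identity

## 1. Introduction

### 1.1. Overview of the main results

Deep networks are usually trained by stochastic gradient descent on a non-convex loss $f:\mathbb R^n\to\mathbb R$. A continuous time model of this algorithm, with noise level $\beta^{-1}\ge0$, is

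$$dx(s)=-\nabla f(x(s))\,ds+\beta^{-1/2}\,dW(s).\tag{SGD}$$

In their study of local entropy, Chaudhari et al. (2017) compare it with the controlled dynamics

$$dx(s)=-\nabla f(x(s))\,ds-\alpha(s)\,ds+\beta^{-1/2}\,dW(s).\tag{CSGD}$$

Given a horizon $T>0$ and a terminal function $V$, they choose the feedback $\alpha(s)=\nabla u(x(s),s)$, where

$$-u_t=-\nabla f\cdot\nabla u-\frac12|\nabla u|^2+\frac{\beta^{-1}}2\Delta u,\qquad u(\cdot,T)=V.\tag{HJB}$$

Their main result, Theorem 12, states that for a common starting point

$$\mathbb E\big[V(x_{\rm csgd}(T))\big]\le \mathbb E\big[V(x_{\rm sgd}(T))\big]-\frac12\,\mathbb E\int_0^T|\nabla u(x_{\rm csgd}(s),s)|^2\,ds.\tag{1}$$

The proofs of (1) known to us first identify $\nabla u$ as the solution of an optimal control problem, or identify the law of the controlled path. The proof in Sec. 3 does neither. It rests on the observation that $u$ drifts up at rate $\frac12|\nabla u|^2$ along SGD and down at that rate along the controlled path. In both cases the quadratic variation of the noise is a constant multiple of the size of the drift. The noise can therefore be absorbed into an arbitrarily small fraction of the drift, and this gives (1).

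Sec. 4 contains complements, none of which is used in the proof of (1). We recover the optimality of the feedback, check that the solutions exist for the usual data, and show that the statement is sharp.

## 2. Background

### 2.1. SGD in continuous time

Let $f$ be continuously differentiable, and write $\mathcal L=-\nabla f\cdot\nabla+\frac{\beta^{-1}}2\Delta$. A solution of (HJB) is a function $u$ which is continuous on $\mathbb R^n\times[0,T]$, is of class $C^{2,1}$ on $\mathbb R^n\times[0,T)$, equals $V$ at time $T$, and satisfies

$$u_t+\mathcal Lu=\tfrac12|\nabla u|^2\qquad\text{for }t<T.$$

A solution of (SGD) or (CSGD) is a continuous adapted process on $[0,T]$ which satisfies the integral form of the equation for $s<T$. Different solutions may be defined on different probability spaces.

As in the original theorem, $u$ and the two paths are given. We assume nothing about their uniqueness, growth or integrability.

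### 2.2. Tools from stochastic calculus

We use Itô's formula and the following standard consequence of it (Karatzas and Shreve, 1991, Sec. 3.5). If $q$ is continuous and adapted on $[0,T)$, then

$$\mathbb E\exp\Big(\int_0^s q\cdot dW-\frac12\int_0^s|q|^2\,dr\Big)\le1\qquad\text{for }s<T.\tag{2}$$

Indeed, the exponential is a positive local martingale starting at $1$, so Fatou's lemma applies. No condition of Novikov type is involved.

### 2.3. Earlier proofs

Chaudhari et al. (2017) use dynamic programming to represent $u$ as the cost of the feedback $\nabla u$. They represent the expected loss of SGD by the backward Kolmogorov equation, and compare the two solutions by the maximum principle.

The shortest argument we know of is due to Pavon (2022, Sec. V), who points out that (1) compares the optimal control with the zero control. For a control *defined* as a minimizer, this leaves nothing to prove. For the feedback defined by (HJB), the work moves into the verification theorem, which says that this feedback is a minimizer (Fleming and Soner, 2006, Sec. IV.3; Pham, 2009, Sec. 3.5).

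The standard proof of that theorem applies Itô's formula along an arbitrary control, minimizes the Hamiltonian, and stops the process. It then removes the stopping by means of a polynomial growth bound on $u$ and moment bounds on the paths. To apply it, one must also establish that growth bound and the admissibility of the feedback. A global bound on $\nabla u$ would shorten these steps, but such a bound already fails for $f=0$ and $V(x)=|x|^2$.

A third route uses the logarithmic transformation (Fleming, 1978), Girsanov's theorem, and the relation between entropy and control energy (Föllmer, 1986; Boué and Dupuis, 1998; Lehec, 2013).

We keep the Itô computation, which is classical, and replace all the remaining steps by Lemma 1.

## 3. Improvement in the expected loss

### 3.1. A pathwise bound for the noise

**Lemma 1.** *Let $p$ be continuous and adapted on $[0,T)$, and set*

$$A(s)=\frac12\int_0^s|p|^2\,dr,\qquad M(s)=\beta^{-1/2}\int_0^sp\cdot dW.$$

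*For each $\lambda>0$ there is a process $Z\ge0$ such that*

$$M(s)\ge-\lambda\beta^{-1}A(s)+\frac{1-Z(s)}\lambda\qquad\text{for }s<T,$$

*and $Z(T):=\liminf_{s\uparrow T}Z(s)$ satisfies $\mathbb E\,Z(T)\le1$.*

*Proof.* Take $Z=\exp(-\lambda M-\lambda^2\beta^{-1}A)$. The first claim is $e^z\ge1+z$. The second follows from (2) and Fatou's lemma. $\square$

### 3.2. Comparison with SGD

**Theorem 2.** *Let $u$ solve (HJB). Let $x_{\rm sgd}$ solve (SGD), and let $x_{\rm csgd}$ solve (CSGD) with the feedback $\alpha=\nabla u$, both starting from $x_0$. Then the expectations below exist in $[-\infty,\infty]$, and*

$$\mathbb E\big[V(x_{\rm csgd}(T))\big]\le u(x_0,0)-\frac12\,\mathbb E\int_0^T|\alpha|^2\,ds,\qquad u(x_0,0)\le\mathbb E\big[V(x_{\rm sgd}(T))\big].\tag{3}$$

*In particular, (1) holds.*

*Proof.* Let $x$ solve (CSGD) with a control $\alpha$, and write $p(s)=\nabla u(x(s),s)$. Itô's formula and (HJB) give

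$$d\,u(x(s),s)=\Big(\frac12|p|^2-\alpha\cdot p\Big)ds+\beta^{-1/2}\,p\cdot dW.\tag{4}$$

The drift is $+\frac12|p|^2$ for $x_{\rm sgd}$, where $\alpha=0$. It is $-\frac12|p|^2$ for $x_{\rm csgd}$, where $\alpha=p$. With the corresponding sign, put

$$G(s)=\pm\big(u(x(s),s)-u(x_0,0)\big).$$

Apply Lemma 1 to $\pm p$, with $\lambda\beta^{-1}<1$. In both cases

$$G(s)=A(s)+M(s)\ge(1-\lambda\beta^{-1})\,A(s)+\frac{1-Z(s)}\lambda.$$

Since $G$ is continuous on $[0,T]$ and $A$ is nondecreasing, taking upper limits extends the bound on $G$ to $s=T$. There the first term on the right is nonnegative, and the second is integrable with nonnegative mean. So $\mathbb E\,G(T)$ exists and is at least $(1-\lambda\beta^{-1})\,\mathbb E\,A(T)$. Letting $\lambda\downarrow0$, we obtain

$$\mathbb E\,G(T)\ge\mathbb E\,A(T)\ge0.\tag{5}$$

As $u(\cdot,T)=V$, the two choices of sign in (5) give the two parts of (3). $\square$

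If the right side of (1) has the form $\infty-\infty$, then its left side is $-\infty$ by (3), so the choice of convention is immaterial. This case cannot occur when $V$ is bounded below.

**Remark 3 (The exact improvement).** The first inequality in (5) is an equality. This is clear if $\mathbb E\,A(T)=\infty$. Otherwise $M$ is a martingale bounded in $L^2$, and its limit at $T$ has mean zero. Adding the two cases gives the following identity in $[0,\infty]$:

$$\mathbb E\big[V(x_{\rm sgd}(T))\big]-\mathbb E\big[V(x_{\rm csgd}(T))\big]=\frac12\,\mathbb E\int_0^T|\nabla u(x_{\rm csgd}(s),s)|^2ds+\frac12\,\mathbb E\int_0^T|\nabla u(x_{\rm sgd}(s),s)|^2ds.$$

**Remark 4 (Relation to classical ideas).** After a time change, $\mathbb E\,G(T)=\mathbb E\,A(T)$ is Wald's identity for Brownian motion with drift. For random walks, the fact that a nonzero drift removes the need for an integrable stopping time goes back to Robbins and Samuel (1966). Combining a positive supermartingale with concavity of the logarithm is also standard for log-optimal portfolios; see Karatzas and Kardaras (2007).

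Along SGD, the choice $\lambda=\beta$ makes $Z$ the Cole–Hopf transform $e^{-\beta u}$, up to a constant factor. That choice cancels the energy term, whereas sending $\lambda$ to zero retains all of it. We claim no novelty for these ingredients, only for their use as a complete proof of (1).

## 4. Stochastic control interpretation

### 4.1. Optimality of the feedback

The original theorem describes $\nabla u$ as the optimal control for the cost

$$\mathcal C(\alpha)=\mathbb E\Big[V(x(T))+\frac12\int_0^T|\alpha|^2\,ds\Big].$$

We did not need this fact, but it also follows from Lemma 1.

**Lemma 5.** *In the setting of Theorem 2, let $x$ solve (CSGD) from $x_0$ with any progressively measurable control satisfying $\mathbb E\int_0^T|\alpha|^2ds<\infty$. Then $\mathcal C(\alpha)\ge u(x_0,0)$. If $\mathbb E[V(x_{\rm csgd}(T))]>-\infty$, the feedback $\nabla u$ has finite energy and attains this bound.*

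*Proof.* Let $\lambda\beta^{-1}\le\frac12$. By (4), Lemma 1 and the inequality $\frac12|p|^2\le|p-\alpha|^2+|\alpha|^2$,

$$\begin{aligned}u(x(s),s)+\frac12\int_0^s|\alpha|^2dr-u(x_0,0)&=\frac12\int_0^s|p-\alpha|^2dr+M(s)\\&\ge-\lambda\beta^{-1}\int_0^s|\alpha|^2dr+\frac{1-Z(s)}\lambda.\end{aligned}$$

Let $s\uparrow T$, take expectations, and let $\lambda\downarrow0$. This proves the bound. The last assertion then follows from the first inequality in (3). $\square$

### 4.2. Existence of the solutions

Theorem 2, like the original statement, is about given solutions. We now check that they exist under the usual assumptions.

We quote one result of linear parabolic theory (Lorenzi and Bertoldi, 2007, Sec. 2.2). Suppose that $\beta^{-1}>0$, that $\nabla f$ is locally Hölder continuous, and that $g>0$ is bounded and continuous. Then the problem $h_t+\mathcal Lh=0$, $h(\cdot,T)=g$, has a solution which is $C^{2,1}$ for $t<T$, is continuous up to $T$, and satisfies $0<h\le\sup g$.

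**Lemma 6.** *Suppose that $\beta^{-1}>0$, that $\nabla f$ is Lipschitz, and that $V$ is continuous and bounded below. Then $u$, $x_{\rm sgd}$ and $x_{\rm csgd}$ exist in the sense of Sec. 2.1.*

*Proof.* Take $g=e^{-\beta V}$ and $u=-\beta^{-1}\log h$. Then $u\ge\inf V$, and $u$ solves (HJB) because

$$0=h_t+\mathcal Lh=-\beta h\,\big(u_t+\mathcal Lu-\tfrac12|\nabla u|^2\big).$$

Equation (SGD) has Lipschitz coefficients, so it has a solution. With $\alpha=\nabla u$, the drift in (CSGD) is locally Lipschitz in $x$ on $\mathbb R^n\times[0,T)$. Hence there is a solution up to a time $\zeta\le T$, and $\zeta<T$ only if the path is unbounded on $[0,\zeta)$.

Let $\tau_k$ be the smaller of $T-1/k$ and the first time that $|x|\ge k$. Up to $\tau_k$ the process $p$ is bounded, so (4) gives

$$\mathbb E\,A(\tau_k)=u(x_0,0)-\mathbb E\,u(x(\tau_k),\tau_k)\le u(x_0,0)-\inf V.$$

By monotone convergence and the Cauchy–Schwarz inequality, $\int_0^\zeta|p|\,ds<\infty$ almost surely. Gronwall's lemma, applied to each path, now bounds $x$ on $[0,\zeta)$. Thus $\zeta=T$, and the integral form of (CSGD) shows that $x(s)$ converges as $s\uparrow T$. $\square$

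Applying Lemma 5 from each starting point and time shows that this $u$ is the value function, which is the solution considered by Chaudhari et al. (2017). No upper bound on the growth of $V$ is required.

### 4.3. Sharpness of the statement

**Example 7 (The role of the horizon).** The original statement writes $t$ for the time at which the losses are compared and $T$ for the terminal time of (HJB). We have taken the two to be equal and otherwise arbitrary. The inequality can fail if they differ.

Let $n=1$, $f(x)=-x^2/2$ and $V(x)=x$. Then

$$u(x,s)=e^{T-s}x+\tfrac14\big(1-e^{2(T-s)}\big),\qquad\alpha(s)=e^{T-s}.$$

Driving both equations by the same noise gives

$$x_{\rm sgd}(t)-x_{\rm csgd}(t)=\int_0^te^{t-s}\alpha(s)\,ds=e^{t-T}\int_0^t\alpha(s)^2\,ds.$$

This is less than $\frac12\int_0^t\alpha^2\,ds$ whenever $0<t<T-\log2$.

**Example 8 (The constant $1/2$ cannot be increased).** Let $n=\beta=T=1$, $f=0$ and $x_0=0$. For $m>0$, the function

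$$u(x,s)=-\log\big(1+e^{mx-m^2s/2}\big)$$

solves (HJB) with $V=u(\cdot,1)\le0$. Its derivative $u_x=-m(1-e^u)$ is bounded and Lipschitz in $x$, so both paths exist. By Remark 3, the two sides of (1) differ by

$$\mathbb E[V(x_{\rm sgd}(1))]-u(0,0)\le\log2.$$

Along $x_{\rm csgd}$, equation (4) shows that $e^u$ is a local martingale. It is bounded, so its mean stays equal to $1/2$. Hence $\mathbb E\,\alpha(s)=-m/2$ and $\mathbb E\int_0^1\alpha^2ds\ge m^2/4$. Letting $m\to\infty$ rules out every constant larger than $1/2$ in (1).

## 5. Discussion

The improvement of controlled SGD over SGD follows from the local identity (4). The global estimates in a verification argument serve to pass from such an identity to expectations. For a quadratic Hamiltonian they can be dropped, because the drift of $u$ already controls its quadratic variation. The proof of Theorem 2 does not use the gradient structure of the drift $-\nabla f$, and it covers the noiseless case $\beta^{-1}=0$ whenever $u$ is a classical solution.

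Like the original theorem, the result concerns the dynamics (CSGD). The homogenization limit for the two-scale Entropy-SGD algorithm is a separate question, for which we refer to Bardi and Kouhkouh (2022).
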